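# Network Monitoring with Chosen Link Weights

Claude

*Autonomous unpublished manuscript*

**Abstract—** A monitor observes the links of its shortest path tree. The number of monitors needed to observe all links has been studied for given link weights. We ask how small it can be when the operator also chooses the (positive, symmetric) weights. If coverage must hold however ties are broken, the optimum is exactly three for every 3-connected planar network, although unit weights can force a linear number. It is also three for every 3-connected network that is cubic or has no K₅ minor. In contrast, for 2-connected planar networks with n nodes and maximum degree four, it is NP-hard to tell whether two monitors suffice or n^{1−ε} are necessary. If the operator may also break ties, the optimum of every connected network lies between its arboricity and ten times its arboricity. Finally, a network that k monitors cover regardless of ties is generically stress-free in dimension k.

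**Classification:** Algorithms, Shortest Path Trees, Network Monitoring

## I. INTRODUCTION

Monitoring stations cost equipment and bandwidth, so an operator wants few of them. Since a station sees only its Shortest Path Tree (SPT), the trees of the stations must together contain every link. Breitbart, Dragan and Gobjuka [1] studied two versions of this task for unit weights. In the A-Problem, the links must be covered whichever SPTs the stations use. In the E-Problem, a manager coordinates the choice of trees. Both problems have logarithmic approximation algorithms.

Under link-state routing, the manager's usual means of influencing the trees is to set the link weights. One weighting then has to serve all stations at once. This leads to our question: *how many monitors are needed if the weights are chosen together with the monitors?*

For the A-version, the answer changes sharply with connectivity. Every 3-connected planar network with n nodes can be covered from any three nodes of a face, using integer weights at most 2n−5. Three monitors also suffice for 3-connected networks that are cubic or have no K₅ minor, and two never suffice for a 3-connected network. On 2-connected planar networks, however, no polynomial time algorithm has approximation ratio n^{1−ε} unless P = NP.

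The E-version has a 10-approximation on all connected networks. Thus free weights move the two problems of [1] in opposite directions from their common logarithmic ratio.

Section II reviews earlier results. Section III defines the problems and proves hardness. Section IV constructs the weights, Section V derives a lower bound from rigidity theory, and Section VI lists what remains open.

## II. RELATED WORK

[2] studies monitor placement for fixed routing trees. The A-Problem reappears in [3] as distance-edge-monitoring. There the optimum is bounded below by the arboricity and above by the vertex cover number, and logarithmic inapproximability is proved for bipartite subcubic graphs. [4] bounds it by the cyclomatic number plus one. In all these papers the metric is given. We know of no earlier work that minimizes this optimum over weightings.

[5] optimizes routing and monitor placement jointly, with traffic measurement as the objective. [6] shows that three monitors identify additive link metrics in a 3-connected network, but its probes may follow arbitrary simple paths. [7] characterizes the path systems that some weighting makes uniquely shortest.

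Our planar construction uses the trees and coordinates of Schnyder [8], as extended by Felsner [9], [10]. These coordinates have also been used for greedy routing [11]. Our contribution here is a single weighting under which all three trees are unique SPTs. We combine it with Wagner's decomposition [12] and with non-separating ear decompositions [13].

The complexity of ear decompositions with forbidden ear lengths is studied in [14]. Our reduction also involves ears, and uses the standard device of two parallel paths per variable. Planar and K₅-minor-free graphs are known to be generically stress-free in dimension three [15], [16]. Section V connects this property with monitoring.

## III. MODEL

Let G = (V, E) be a simple connected graph with n ≥ 2 nodes. A *weighting* w gives each edge a positive length, and d denotes the resulting distance.

A neighbor v of u is an *r-parent* of u if d(r,u) = d(r,v) + w(uv). An SPT rooted at r is obtained by choosing, independently, one r-parent for every u ≠ r. As in [1], an edge is *unavoidable by r* if it lies in all these trees. Equivalently, one of its ends is the only r-parent of the other. This also holds exactly when the edge lies on all shortest paths from r to some node. A set R *covers* (G,w) if every edge is unavoidable by some node of R.

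We study two problems.

- **WA-Problem:** Find a weighting w and a set R covering (G,w), with |R| minimum. The optimum is A\*(G).
- **WE-Problem:** Find a weighting, a set R, and one SPT for each node of R, such that the trees contain all edges and |R| is minimum. The optimum is E\*(G).

**Observation 1:** Suppose f(r) = 0, |f(u) − f(v)| ≤ w(uv) for every edge uv, and every u ≠ r has a neighbor v with f(u) − f(v) = w(uv). Then f = d(r,·).

Indeed, the inequalities give f ≤ d(r,·), and following the equalities from u gives a path to r of length f(u).

**Observation 2:** If R covers (G,w), then every edge is the unique shortest path between its ends, so all shortest paths are induced. A small perturbation of w creates no new shortest paths. Hence we may assume that all shortest paths are unique.

**Observation 3:** If adjacent nodes u and v have the same other neighbors, every cover contains u or v.

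This holds because a path ending in x, u, v or in x, v, u is not induced.

**Observation 4:** Let a connected graph G⁺ arise from G by adding a node z. Then A\*(G⁺) ≤ A\*(G) + 1. If z is adjacent to all nodes, then A\*(G⁺) ≥ A\*(G).

For the first claim, make z a root and give all its edges the same large weight. For the second, an induced path containing z has no edge of G. So the edges of G are covered by paths inside G.

Two examples show what weights can do. In the wheel with unit weights, an SPT contains at most four rim edges. Even the E-Problem of [1] therefore needs (n−1)/4 roots, whereas Theorem IV.1 gives A\* = 3.

Next take nodes q₀, …, q_L with L ≥ 2. For each i ≥ 1, add two adjacent nodes, both joined to q_{i−1} and q_i. Add a hub adjacent to all nodes. This graph is planar, and adding the edge q₀q_L makes it 3-connected. By Observation 3 the result has A\* ≥ L = (n−2)/3. So a 3-connected graph that is one edge away from planar can need a linear number of monitors under every weighting.

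We now study two roots. An *ear* is a path with at least one inner node, whose inner nodes are new and whose ends are distinct old nodes.

**Lemma III.1:** If G is built from an s–t path by adding ears, then {s,t} covers G under some weighting.

*Proof:* As in the construction of an st-numbering, we keep the values x(v) = d(s,v) − d(t,v) distinct. Give the initial path unit weights.

Let a, u₁, …, u_h, b be the next ear, with x(a) < x(b). Choose unused values x(a) < x₁ < … < x_h < x(b), and set

- w(au₁) = Y + x₁/2 − d(s,a),
- w(u_j u_{j+1}) = (x_{j+1} − x_j)/2,
- w(u_h b) = Y − x_h/2 − d(t,b).

For large Y, shortest paths between old nodes do not change. From s, reaching u_j costs Y + x_j/2 through a, and x(b) − x_j more through b. From t, it costs Y − x_j/2 through b, and x_j − x(a) more through a. Thus the two neighbors of u_j are its unique s-parent and its unique t-parent. All new edges are covered, and x(u_j) = x_j. ∎

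**Lemma III.2:** Let {s,t} cover (G,w), where s ≠ t and shortest paths are unique. Let P be the shortest s–t path.

(a) G has a node of degree at most two.

(b) Every node set X spans at most 2|X∖V(P)| edges that are not on P.

*Proof:* (a) Let u maximize d(s,u) + d(t,u). If u is the s-parent of v, maximality gives d(t,v) ≤ d(t,u) − w(uv), so v is the t-parent of u. The same holds with s and t exchanged. Since all edges at u are covered, every neighbor of u is one of its at most two parents.

(b) The edges from a node of P to its parents lie on P. So every other edge joins a node outside P to one of that node's at most two parents. ∎

We reduce from Planar Monotone Rectilinear 3SAT, which is NP-complete [17]. Its variables lie on a line, and each clause has at most three literals. All-positive clauses lie above the line, all-negative clauses lie below it, and there are no other clauses. Non-crossing legs join the clauses to their variables.

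By unit propagation we may assume that every clause has at least two distinct variables. By doubling a leg we may assume that it has exactly three literal occurrences. From such a formula with N variables we build a graph H.

*Variables.* Take nodes s = p₀, p₁, …, p_N = t. Join p_{i−1} to p_i by an upper path for the positive literal of variable i and a lower path for its negative literal. On these *literal paths*, each occurrence of the literal owns two consecutive inner nodes, its *ports*. A *buffer* node precedes each pair of ports, and one more buffer precedes p_i.

*Clauses.* A clause gadget has three *strips* a₁,…,a₆, b₁,…,b₆ and c₁,…,c₆, one per occurrence. Two nodes of a strip are adjacent when their indices differ by 1 or 2, so a strip has nine edges. Its first two nodes are the ports of its occurrence. Three new nodes complete the cycle

a₆, a₅, m₁, b₆, b₅, m₂, c₆, c₅, m₃,

and a fourth new node z is adjacent to a₆, b₆ and c₆.

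The graph H has maximum degree four. It is planar with s and t on the outer face. To see this, draw z inside its cycle and each strip along its leg. A strip is a triangulated hexagon a₁a₂a₄a₆a₅a₃, and we name its two ports in the order that avoids a twist.

**Lemma III.3:** The set {s,t} covers H under some weighting if and only if the formula is satisfiable.

*Proof:* Suppose {s,t} is a cover, and let P be as in Lemma III.2. If a strip contains j ≥ 1 nodes of P, it contains at most j−1 edges of P. Then 9 − (j−1) ≤ 2(6−j), so j ≤ 2.

To leave the literal paths, P would have to step from a port to the third or fourth node of a strip. Its next node would lie in the same strip, giving j ≥ 3. Hence P consists of one literal path per variable. Declare these literals false.

Suppose some clause is false, and let X consist of its three strips and z. Then X spans 3·8 + 3 = 27 edges outside P, but has only 13 nodes outside P. This contradicts Lemma III.2(b).

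Conversely, fix a satisfying assignment. We build H by ears, starting from the s–t path of false literals. After adding this path, or any later piece of a literal path, we complete every gadget that has just received ports. The initial path has at most two occurrences of each clause, because the clause is satisfied. So does every later piece, because the clause has two distinct variables. By cyclic symmetry there are two cases.

- *Only the ports of strip a are present.* Add a₃, a₄, a₅, a₆ in turn, each as an ear with one inner node. Add the ears a₆zb₆m₁a₅, zc₆m₂b₅b₆ and c₆c₅m₃a₆. Then add b₄, b₃, b₂, b₁, c₄, c₃, c₂, c₁ in turn.
- *The ports of strips a and b are present.* Add a₃, …, a₆, b₃, …, b₆ in turn. Add the ears a₅m₁b₆, a₆zb₆, zc₆m₂b₅ and c₆c₅m₃a₆. Then add c₄, c₃, c₂, c₁ in turn.

Now every gadget, including its ports, is either complete or untouched. If nodes remain, take a maximal stretch of unbuilt nodes on a literal path. With its two built neighbors it forms an ear, which is the next piece.

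Every edge outside the gadgets is incident to a buffer and is added with that buffer. So the process builds all of H, and Lemma III.1 applies. ∎

**Theorem III.1:** For every fixed ε ∈ (0,1), it is NP-hard to distinguish A\*(G) = 2 from A\*(G) ≥ n^{1−ε} on 2-connected planar graphs of maximum degree four. It is also NP-hard to distinguish A\*(G) = 3 from A\*(G) ≥ n^{1−ε} on 3-connected graphs that become planar when one node is deleted.

*Proof:* Let H have h nodes, and put M = h^{⌈1/ε⌉}. Join M copies of H in series, identifying t of each copy with s of the next. Add a node adjacent to the first s and the last t. The resulting graph G is planar and 2-connected, with maximum degree four. It has n < Mh nodes, so M ≥ (n+1)^{1−ε}.

If the formula is satisfiable, concatenate the initial paths of the copies, add their ears, and add the extra node as an ear. Lemma III.1 gives a cover of size two. One root is not enough, since G is not a tree.

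Now take any cover of G, with unique shortest paths. Suppose some copy contains no root except possibly its terminals s and t. Each edge of this copy is the last edge of a shortest path from a root. The maximal final segment of that path inside the copy starts at s or t, and is a unique shortest path of the copy. So {s,t} covers the copy, and the formula is satisfiable. An unsatisfiable formula therefore forces A\*(G) ≥ M.

For the second statement, add a node adjacent to all nodes, and use Observation 4 and Lemma III.2(a). ∎

Applying the theorem with ε/2 excludes approximation ratio n^{1−ε} on both classes, unless P = NP.

## IV. WEIGHT-SETTING ALGORITHMS

We treat the WA-Problem first and the WE-Problem afterwards.

### A. Planar networks

We use the following known properties of Schnyder woods and their face-counting coordinates [8]–[10].

Let G be a 3-connected plane graph with F bounded faces, and let r₁, r₂, r₃ be distinct nodes of the outer face. There are spanning trees T_i directed towards r_i, for i = 1, 2, 3. There are also nonnegative integer vectors x(v) ∈ Z³ with coordinate sum F and x_i(r_i) = F. They satisfy:

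- Every edge lies in exactly one tree, or in two trees with opposite directions.
- Along an arc of T_i, the coordinate x_i strictly increases and the other two do not increase. If the edge lies in T_i only, the other two strictly decrease.

**Theorem IV.1:** Every 3-connected planar graph has A\*(G) = 3. Any three nodes of a face form a cover under a weighting with integer weights between 1 and 2n−5.

*Proof:* The lower bound is Lemma III.2(a). For the upper bound, make the given face the outer face, put f_i = F − x_i, and set

w(uv) = max_i |f_i(u) − f_i(v)|.

These weights are integers between 1 and F ≤ 2n−5. For adjacent u and v we claim:

(1) v is the parent of u in T_i if and only if f_j(u) ≤ f_j(v) for both j ≠ i.

The forward direction is among the quoted properties. Conversely, assume the two inequalities. If the edge were directed only from v to u, two of the functions f_j would be strictly smaller at v. So it is directed from u to v in some T_l. Then f_l(v) < f_l(u), which forces l = i.

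The three differences f_j(u) − f_j(v) sum to zero. Hence the i-th difference equals w(uv) exactly when the other two are nonpositive. By (1), this happens exactly when v is the parent of u in T_i. Observation 1 gives d(r_i,·) = f_i, so T_i is the only SPT rooted at r_i. The three trees contain every edge. ∎

### B. Cubic and K₅-minor-free networks

To glue planar pieces, we need one more property of the weighting above. For a triangle abc, define the *leg* of a by

ℓ(a) = (w(ab) + w(ac) − w(bc))/2.

Legs are positive by Observation 2, and ℓ(a) + ℓ(b) = w(ab). Replacing the triangle by a star with these legs therefore preserves distances. The next lemma says that the three roots reach the center of this star through different corners.

**Lemma IV.1:** Under the weighting of Theorem IV.1, the nodes of any triangle can be named a₁, a₂, a₃ so that

f_i(a_i) + ℓ(a_i) + 1 ≤ f_i(a_j) + ℓ(a_j) for all j ≠ i.

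*Proof:* We first show that each node a of a triangle abc is the strict minimizer of some f_i on the triangle. Otherwise, for each i, one of b and c has f_i-value at most f_i(a). By symmetry, assume f₂(b) ≤ f₂(a) and f₃(b) ≤ f₃(a).

By (1), a is the parent of b in T₁. Hence f₁(a) < f₁(b), and so f₁(c) ≤ f₁(a). Since c is not the parent of b in T₁, (1) lets us assume f₂(c) < f₂(b) ≤ f₂(a). Now (1) makes both a and b parents of c in T₃, a contradiction.

So we can name the nodes such that a_i is the strict minimizer of f_i. On the triangle put g_i = f_i − f_i(a_i). The sum g₁ + g₂ + g₃ is a constant σ. At each node, one summand is zero and two are positive. Thus all values lie in [0,σ), and w(a₁a₃) < σ. Also w(a₂a₃) ≥ g₃(a₂) = σ − g₁(a₂). Therefore

ℓ(a₁) − ℓ(a₂) = w(a₁a₃) − w(a₂a₃) < g₁(a₂) = f₁(a₂) − f₁(a₁).

Both sides are integers, which gives the case i = 1, j = 2. The other cases are symmetric. ∎

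Let G₀ be 3-connected and planar, and let R = {r₁, r₂, r₃} lie on a face. Let H₁, …, H_m be graphs such that H_j meets G₀ exactly in a common triangle Δ_j. These triangles need not be distinct. Assume that the *interiors* V(H_j)∖Δ_j are pairwise disjoint. A *passage* of H_j is a path of at least two edges that joins two nodes of Δ_j and has all its inner nodes in the interior.

**Lemma IV.2:** Suppose that, for each j, the set Δ_j covers H_j under an integer weighting w_j, and any two nodes of Δ_j are joined by a passage of H_j. Let G arise from G₀ ∪ H₁ ∪ … ∪ H_m by deleting any edges of the triangles Δ_j. Then R covers G under an integer weighting.

*Proof:* Let w₀ be the weighting of Theorem IV.1, with distance d₀ and with legs ℓ_j on Δ_j. Let S be the total weight of all the graphs (H_j,w_j), and put K = 2S + 2.

A remaining edge e of G₀ gets weight Kw₀(e). An edge e of H_j outside Δ_j gets weight w_j(e), increased by Kℓ_j(a) if it has an end a ∈ Δ_j. A passage from a to b then has length Kw₀(ab) plus its w_j-length.

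Replacing passages by triangle edges projects any path between nodes of G₀ to a path of G₀. Conversely, a shortest path of G₀ uses at most one edge of each Δ_j. Its deleted edges can therefore be replaced by passages of distinct graphs H_j. On the nodes of G₀ this gives

(2) Kd₀ ≤ d ≤ Kd₀ + S.

Since w₀ is integral and S < K, shortest paths project to shortest paths.

Consider a remaining edge e of G₀. In G₀ it lies on all shortest paths from some r_i to some node u. So every shortest r_i–u path of G uses either e or a passage between its ends. Such a passage is longer than e. Hence e is unavoidable by r_i.

Now consider an edge e of H_j outside Δ_j. We claim that there are a ∈ Δ_j and an interior node u with two properties:

- e lies on all shortest a–u paths of (H_j,w_j);
- one of these paths meets Δ_j only in a.

If e has an end in Δ_j, its two ends will do, by Observation 2. Otherwise e is the last edge of all shortest paths from some node of Δ_j to an end u of e. Take one such path, and let a be its last node in Δ_j. This proves the claim.

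Let a = a_i in the naming of Lemma IV.1. By (2),

d(r_i,u) ≤ K(f_i(a) + ℓ_j(a)) + 2S.

An r_i–u path whose last node in Δ_j is b ≠ a has length at least K(f_i(b) + ℓ_j(b)). This is larger, by Lemma IV.1 and K > 2S.

So every shortest r_i–u path ends with an a–u path through the interior. The length of such an a–u path is Kℓ_j(a) plus its w_j-length. By the second property, the final part is therefore shortest in (H_j,w_j). By the first, it contains e. ∎

**Theorem IV.2:** If G is 3-connected and is cubic or has no K₅ minor, then A\*(G) = 3.

*Proof:* By Lemma III.2(a), only the upper bound is needed.

Let G be cubic. Every 3-connected graph can be built from a cycle by adding ears and single edges, with two properties [13, Theorem 10]. The last ear has just one inner node z, and every other node has a neighbor that is added strictly later.

In a cubic graph, each node other than z arrives with two of its edges, so its third edge leads to a later node. Hence every single edge is incident to z. It follows that G − z is built from a cycle by ears alone, and a cycle is an edge plus an ear. Lemma III.1 and Observation 4 give A\*(G) ≤ 3.

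Now let G have no K₅ minor, and extend it to an edge-maximal graph Ĝ on V without one. By Wagner's theorem [12], Ĝ is obtained by pasting plane triangulations and copies of V₈ along edges and triangles. Here V₈ is the 8-cycle with its four long diagonals.

Since Ĝ is 3-connected, only pasting along triangles occurs. The graph V₈ has no triangle, so it can occur only as Ĝ itself. In that case G = V₈, which is cubic.

Otherwise, cut the triangulations along their separating triangles. This gives a tree decomposition of Ĝ in which adjacent bags meet in a triangle. Each bag induces a triangulation with at least four nodes in which every triangle is a face. Root the decomposition.

For a bag B, let G_B be G[B] together with the triangles shared with adjacent bags. It is planar, and these triangles are faces. It is 3-connected, since a path of G between nodes of B projects to a path of G_B on a subset of its nodes.

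For a non-root bag B, let Δ_B be the triangle shared with its parent. Let H_B be the subgraph of G induced by B and its descendants, together with the edges of Δ_B. Its interior is nonempty. By 3-connectivity, each component of the interior has all three nodes of Δ_B as neighbors. So the required passages exist.

Working upwards, apply Lemma IV.2 to G_B and the graphs H_C of the children C of B. It shows that Δ_B covers H_B. At the root, it shows that three nodes cover G. ∎

The weights from Lemma IV.2 grow by a factor polynomial in n per level, so they have O(n log n) bits.

Observation 3 gives A\*(K₅) ≥ 4. Consequently, *three monitors suffice for all 3-connected members of a minor-closed class if and only if the class excludes K₅.*

### C. The WE-Problem

Let λ be the arboricity of G, the least number of forests that cover E. A subgraph with q nodes has at most λ(q−1) edges.

**Theorem IV.3:** Every connected graph satisfies λ ≤ E\*(G) ≤ 10λ. A solution with at most 10λ roots can be found in polynomial time.

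*Proof:* The lower bound is immediate. If n ≤ 4λ, use unit weights and make every node a root.

Otherwise, root a spanning tree and take a lowest node r with at least 4λ proper descendants. Each child subtree of r has at most 4λ nodes. So some of these subtrees have a union S of size k with 4λ ≤ k < 8λ. Both G[S ∪ {r}] and G − S are connected.

Order G − S as v₀ = r, v₁, v₂, … so that every v_i with i ≥ 1 has between 1 and 2λ−1 earlier neighbors. Such an order is found backwards. Take a leaf block B of the block tree rooted at r, and let c be its node nearest to r. The nodes of B − c are not cut nodes, and their degrees sum to less than 2λ(|B|−1). Remove one of degree less than 2λ, and repeat.

Give unit weights to G[S ∪ {r}], and let ρ be the distance within this subgraph. For the other edges put

w(v_i v_j) = |i−j|, and w(s v_i) = ρ(s,r) + i for s ∈ S.

Fix s ∈ S. Define f(s′) = ρ(s,s′) for s′ ∈ S, and f(v_i) = ρ(s,r) + i. This function satisfies Observation 1. In particular, on an edge s′v_i the required inequality follows from |ρ(s,r) − ρ(s,s′)| ≤ ρ(s′,r).

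Thus s is an s-parent of each of its neighbors, and every earlier neighbor of v_i is an s-parent of v_i. It follows that every edge of G is a shortest path, so every node has an SPT containing all its incident edges.

Call v_i, for i ≥ 1, *heavy* if it has more than k − 2λ neighbors in S. The roots are S and the heavy nodes. Each root puts all its incident edges into its tree.

If v_i is not heavy, at least 2λ roots of S are not adjacent to it and are still free to choose its parent. Use them to cover the edges from v_i to its earlier neighbors. All edges are now covered.

If h nodes are heavy, counting their edges to S gives h(k − 2λ) ≤ λ(h + k). With σ = k/λ ∈ [4,8], the number of roots is

k + h ≤ λ(σ + σ/(σ−3)) < 10λ.

The last step holds because the function of σ is convex, with values 8 and 9.6 at the endpoints. Every step, including the computation of λ, takes polynomial time. ∎

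## V. A LOWER BOUND FROM RIGIDITY

Arboricity determines the WE-optimum up to a constant factor. The WA-optimum obeys a stronger restriction.

Given a placement p: V → R^k, a *stress* is a function ω: E → R such that Σ_{x∼u} ω(ux)(p(x) − p(u)) = 0 at every node u. A graph is *generically k-stress-free* if some placement, and hence every generic placement, has only the zero stress. In such a graph, any q ≥ k nodes span at most kq − k(k+1)/2 edges (see [16]).

**Theorem V.1:** If k nodes cover G under some weighting, then G is generically k-stress-free.

*Proof:* Let d_i be the distance from the i-th root. Let γ > 0 be a lower bound on all weights and on all nonzero values w(ux) + d_i(x) − d_i(u). Choose τ ∈ (0,1) with 2nτ^γ < 1, and put

p(v) = (τ^{d₁(v)}, …, τ^{d_k(v)}).

Suppose ω is a nonzero stress. Scale it so that |ω(e)| ≤ τ^{w(e)} for all edges e, with equality for some edge uv. This edge is covered, so we may assume that v is the only parent of u for root i.

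Take coordinate i of the equation at u and divide by τ^{d_i(u)}. The term of v has absolute value 1 − τ^{w(uv)} ≥ 1 − τ^γ. The term of any other neighbor x has absolute value at most

τ^{w(ux)+d_i(x)−d_i(u)} + τ^{w(ux)} ≤ 2τ^γ.

There are at most n−2 such neighbors, so the terms cannot sum to zero. ∎

The theorem applies in particular to unit weights, where it strengthens the arboricity bound of [3] for the original A-Problem.

It also goes beyond counting edges. Glue two copies of K₅ minus an edge at the ends of the missing edge. This well-known "double banana" satisfies all the above counts for k = 3, but carries a nonzero stress in every placement in R³. Every network containing it needs at least four monitors in the A-version, whatever the weights.

## VI. CONCLUSION

Choosing the weights separates the two monitoring problems of [1]. The E-version can be approximated within a factor of ten. The A-version has optimum three on 3-connected graphs that are cubic or K₅-minor-free, but is NP-hard to approximate within n^{1−ε} on 2-connected planar graphs.

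Our weights serve monitoring alone, and we give no guarantee on hop counts or congestion. The number of monitors needed under such constraints is open. So is the question whether k monitors suffice for every k-connected k-regular graph when k ≥ 4.
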